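# Partial calmness for linear lower level problems: a corrected theorem, a short proof and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bilevel programming problems whose lower level is linear in the lower level variable. A theorem of Dempe and Zemkoho asserts that they are partially calm, however the coefficients depend on the upper level variable. That theorem is false, as Mehlitz, Minchenko and Zemkoho have shown, so it cannot be proved at full strength. We prove it, for locally Lipschitz upper level objectives, under one added assumption: the positive slopes of the follower's objective stay away from zero. The proof rests on a single minimization and uses neither duality nor Hoffman's bound. The assumption is automatic if the cost vector and the constraint matrix are constant. For continuous coefficients, solvable lower level programs and no upper level constraints, it is necessary if the conclusion is to hold for all continuous right-hand sides and Lipschitz objectives. We also treat an affine cost vector with fixed polyhedral feasible sets at both levels. There, partial calmness holds if the upper level objective has a locally Lipschitz gradient, and can fail if it is only continuously differentiable.

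**Keywords:** Bilevel programming, Optimal value function, Partial calmness, Error bounds, Demand adjustment problem.

**AMS subject classifications:** 90C30, 90C31, 91A65.

## 1 Introduction

In the optimal value reformulation of a bilevel programming problem, a single inequality expresses the optimality of the follower's decision. The usual constraint qualifications fail because of this inequality. Ye and Zhu [17] introduced partial calmness, which allows it to be moved into the leader's objective, and stated that the property holds when the follower's problem is jointly linear in both variables. Dempe and Zemkoho [3, Theorem 4.2] claimed the same when it is linear in the follower's variable only.

The latter claim is false. Mehlitz, Minchenko and Zemkoho [12] gave counterexamples and located the error, which is the omission of a constraint from a dual linear program. They showed that the conclusion survives when the follower's cost vector and constraint matrix are constant [12, Theorem 4.1]. For this they write the distance to the solution set as a linear program, apply strong duality and bound the vertices of the dual feasible set. One may instead quote Hoffman's error bound [5], but that bound contains the difficulty. For variable coefficients, sufficient conditions involve bounded multipliers (Ye [16]) or constant rank assumptions ([12, Theorem 4.6], and Mehlitz and Minchenko [11]).

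Since the statement of [3] has no proof, our aim is a short proof of a corrected one. We minimize the follower's objective plus a small multiple of the distance to a given point. The objective has a small slope at the minimizer. If small positive slopes are excluded, the minimizer solves the follower's problem, and partial calmness follows. For constant coefficients there are only finitely many slopes, so the exclusion is automatic. The argument needs only the Weierstrass theorem and the triangle inequality.

The ingredients are classical. Adding a multiple of the distance is the finite dimensional form of Ekeland's principle [4]. Its use for error bounds goes back to Ioffe [7], and Azé and Corvellec [1] studied Hoffman constants by means of slopes. Peña, Vera and Zuluaga [14] express such constants through finitely many index sets. The sharpness of the minima of a linear program is due to Mangasarian and Meyer [9], see also Burke and Ferris [2]. Our contribution to the proof is to reduce these ideas to a direct argument that also covers variable coefficients. To our knowledge, the converse in Theorem 3.4 and the results of Section 4 are new. The latter answer a question left open in [12].

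Section 2 collects notation and two facts on polyhedra. In Section 3 we refute the original statement, prove the corrected one and show in what sense its assumption is necessary. Section 4 deals with affine costs on a fixed polyhedron. In Section 5 we recover the partial calmness of the demand adjustment problem (DAP) for constant link costs.

## 2 Background material

All norms are Euclidean, and inequalities and maxima of vectors are taken componentwise. We write $C_i$ for the $i$-th row of a matrix $C$, and $C_I$ for the submatrix with rows indexed by $I$. The domain and graph of a set-valued mapping $\Psi$ are denoted by $\operatorname{dom}\Psi$ and $\operatorname{gph}\Psi$. The following two facts are not needed for the main result, Theorem 3.1.

First, by the Minkowski–Weyl theorem [15, Theorem 19.1], the nonempty polyhedra are exactly the sets

$$P=\operatorname{co}V+\operatorname{cone}R,\qquad V\neq\emptyset \text{ and } R \text{ finite}. \tag{1}$$

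A linear function is bounded below on $P$ if and only if it is nonnegative on $R$, and it then attains its minimum at a point of $V$. If $P=\{y \mid Cy\le d\}$, then $Cr\le0$ for all $r\in R$.

Second, for a point $\bar x$ of a polyhedron $P$ there are finitely many vectors $\xi_i$ such that, for each $\delta\in(0,1]$, the set

$$\Big\{\bar x+\sum_i\lambda_i\xi_i \;\Big|\; \lambda\ge0,\ \sum_i\lambda_i\le\delta\Big\} \tag{2}$$

is a neighborhood of $\bar x$ in $P$. Indeed, take a cube centered at $\bar x$ on which all constraints inactive at $\bar x$ hold, and let the points $\bar x+\xi_i$ be the vertices of its intersection with $P$. Then (2) is the intersection of $P$ with the cube shrunk by the factor $\delta$.

## 3 Partial calmness

### 3.1 The problem and the original statement

Let $X\subseteq\mathbb R^n$ and $F:\mathbb R^n\times\mathbb R^m\to\mathbb R$. The leader's problem is to

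$$\text{minimize } F(x,y)\ \text{ subject to } x\in X,\ y\in\Psi(x), \tag{3}$$

where $\Psi(x)$ is the solution set of the follower's problem to

$$\text{minimize } f(x,y)=a(x)^\top y+b(x)\ \text{ subject to } y\in K(x)=\{y \mid C(x)y\le d(x)\}. \tag{4}$$

Here $a(x)\in\mathbb R^m$, $b(x)\in\mathbb R$, $C(x)\in\mathbb R^{p\times m}$ and $d(x)\in\mathbb R^p$. No regularity of these mappings is assumed unless stated. Let $\varphi(x)$ be the infimum in (4), and put

$$\Omega=\{(x,y) \mid x\in X,\ y\in K(x)\},\qquad G(x,y)=f(x,y)-\varphi(x).$$

On $\Omega$, the gap $G$ takes values in $[0,\infty]$ and vanishes exactly at the feasible points of (3). For $(x,y)\in\Omega$, we denote the set of active constraints of (4) by $I(x,y)$.

Following [17], the optimal value reformulation of (3) is *partially calm* at a feasible point $(\bar x,\bar y)$ if there is $\mu>0$ such that $F(x,y)+\mu|u|\ge F(\bar x,\bar y)$ for all $(x,y,u)$ near $(\bar x,\bar y,0)$ with $(x,y)\in\Omega$ and $G(x,y)+u=0$. We then simply call (3) partially calm. After eliminating $u$, the requirement is that

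$$F(x,y)+\mu G(x,y)\ge F(\bar x,\bar y) \tag{5}$$

for all $(x,y)\in\Omega$ near $(\bar x,\bar y)$ with sufficiently small gap.

The assertion of [3, Theorem 4.2] is that (3) is partially calm at its optimal solutions whenever $X=\operatorname{dom}\Psi=\mathbb R^n$ and $F$ is Lipschitz continuous. The following variant of [12, Examples 4.5 and 4.8] meets these hypotheses literally.

**Example 1.** Let $X=\mathbb R$ and $F(x,y)=-y$, and let the follower

$$\text{minimize } x^2y\ \text{ subject to } 0\le y\le x^2.$$

Then $\Psi(x)=\{0\}$ and $\varphi(x)=0$ for all $x$, so $(0,0)$ is a global optimal solution. At the point $(t,t^2)\in\Omega$ we have $G=t^4$ and $F+\mu G=-t^2+\mu t^4$. For any $\mu$, this is negative for small $t>0$. Hence the problem is not partially calm at $(0,0)$.

### 3.2 The corrected theorem

For $I\subseteq\{1,\dots,p\}$ we define the *slope*

$$s_I(x)=\max\{-a(x)^\top h \mid C_I(x)h\le0,\ \|h\|\le1\}\ \ge 0 .$$

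It is the fastest rate at which the follower's objective decreases from a point with active set $I$. It does not depend on $b$ or $d$. In Example 1 we have $s_\emptyset(x)=x^2$, which takes arbitrarily small positive values near $0$. We exclude this by the condition

$$s_I(x)=0\ \text{ or }\ s_I(x)>\varepsilon\qquad\text{for all } I \text{ and all } x\in X \text{ near } \bar x. \tag{6}$$

**Theorem 3.1.** *Let $(\bar x,\bar y)$ be a local optimal solution of (3), and let $F$ be Lipschitz continuous around it with constant $L>0$. If (6) holds for some $\varepsilon>0$, then (3) is partially calm at $(\bar x,\bar y)$ with $\mu=L/\varepsilon$. Such an $\varepsilon$ exists whenever $a$ and $C$ are constant, for arbitrary $b$, $d$ and $X$.*

*Proof.* Choose $\delta>0$ such that the optimality of $(\bar x,\bar y)$, the Lipschitz estimate and (6) all hold on

$$N=\{(x,y) \mid \|x-\bar x\|\le\delta,\ \|y-\bar y\|\le\delta\}.$$

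Let $(x,y)\in\Omega\cap N$ satisfy $\|y-\bar y\|\le\delta/2$ and $G(x,y)\le\varepsilon\delta/2$. Since $\varphi(x)$ is finite, the function

$$w\mapsto f(x,w)+\varepsilon\|w-y\|$$

is coercive on the closed set $K(x)$ and has a minimizer $z$ there. Comparison with $w=y$ gives

$$\varepsilon\|z-y\|\le f(x,y)-f(x,z)\le G(x,y), \tag{7}$$

and in particular $(x,z)\in N$.

Let $I=I(x,z)$. If $C_I(x)h\le0$, then $z+th\in K(x)$ for small $t>0$, so the minimality of $z$ and the triangle inequality yield $a(x)^\top h+\varepsilon\|h\|\ge0$. Thus $s_I(x)\le\varepsilon$, and (6) forces $s_I(x)=0$. Every $w\in K(x)$ satisfies $C_I(x)(w-z)\le0$, hence $a(x)^\top(w-z)\ge0$. So $z\in\Psi(x)$, and by (7)

$$F(\bar x,\bar y)\le F(x,z)\le F(x,y)+L\|z-y\|\le F(x,y)+\frac L\varepsilon\,G(x,y).$$

If $a$ and $C$ are constant, there are at most $2^p$ slopes, and any $\varepsilon>0$ smaller than all the positive ones satisfies (6). □

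The last assertion contains [17, Proposition 4.1] and [12, Theorem 4.1]. The assumptions $X=\mathbb R^n$ and $\operatorname{dom}\Psi=\mathbb R^n$ of [3] are not needed.

**Remark 3.2.** The proof uses (6) only for $I=I(x,z)$ with $(x,z)\in N$. If $C$ and $d$ are continuous and $\delta$ is small, this set is contained in $I(\bar x,\bar y)$. It then suffices to require (6) for the subsets of $I(\bar x,\bar y)$.

For variable coefficients, (6) can be checked by linear algebra. Let $M_J(x)$ be the matrix with rows $a(x)^\top$ and $C_j(x)$, $j\in J$.

**Corollary 3.3.** *Let $(\bar x,\bar y)$ be a local optimal solution of (3), let $F$ be Lipschitz continuous around it, and let $a$ and $C$ be continuous. If, for each $J\subseteq\{1,\dots,p\}$, the rank of $M_J(x)$ is constant for $x\in X$ near $\bar x$, then (3) is partially calm at $(\bar x,\bar y)$. If $d$ is also continuous, only the sets $J\subseteq I(\bar x,\bar y)$ need be considered.*

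*Proof.* Let $s_I(x)>0$ be attained at $h$, so that $\|h\|=1$, and put $J=\{i\in I \mid C_i(x)h=0\}$. Let $v\in\ker M_J(x)$. For small $|t|$ we have $C_I(x)(h+tv)\le0$, and therefore

$$s_I(x)=-a(x)^\top(h+tv)\le s_I(x)\,\|h+tv\|.$$

Hence $\|h+tv\|\ge\|h\|$ for small $t$ of either sign, which gives $h^\top v=0$.

Thus $h$ is a unit vector orthogonal to $\ker M_J(x)$, with $\|M_J(x)h\|=s_I(x)$. It follows that $s_I(x)$ is at least the smallest positive singular value of $M_J(x)$. For a continuous matrix of constant positive rank, this value is continuous and positive. There are finitely many sets $J$, so (6) holds for some $\varepsilon>0$ and Theorem 3.1 applies. The last assertion follows from Remark 3.2, because $J\subseteq I$. □

In [12, Theorem 4.6], the rank assumption is accompanied by locally Lipschitz data and the inner semicontinuity of $\Psi$, and it yields the stronger property of R-regularity. Corollary 3.3 shows that partial calmness needs neither of these two additions.

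### 3.3 Necessity of the slope condition

We now show that, for continuous $a$ and $C$, no weaker assumption on these two mappings repairs the statement of [3]. Its hypothesis $\operatorname{dom}\Psi=\mathbb R^n$ implies

$$a(x)^\top h\ge0\quad\text{whenever } x\in\mathbb R^n \text{ and } C(x)h\le0. \tag{8}$$

Conversely, by (1), condition (8) makes (4) solvable whenever it is feasible.

**Theorem 3.4.** *Let $X=\mathbb R^n$, and let $a$ and $C$ be continuous and satisfy (8). Assume that (6) fails at $\bar x$ for every $\varepsilon>0$. Then there are a continuous $d$ and a Lipschitz continuous $F$ such that $\operatorname{dom}\Psi=\mathbb R^n$, the point $(\bar x,0)$ is a global optimal solution of (3), and (3) is not partially calm there.*

*Proof.* There are points $x_k\to\bar x$ and sets $I_k$ such that the slopes $\sigma_k=s_{I_k}(x_k)$ are positive and tend to $0$. Each point has finitely many slopes, so we may assume that the $x_k$ are distinct and different from $\bar x$. Choose pairwise disjoint closed balls $B_k$, with centers $x_k$ and radii $r_k>0$, that do not contain $\bar x$. Then $r_k\to0$.

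Let $e^k\in\mathbb R^p$ have entries $0$ on $I_k$ and $1$ elsewhere. The problem to

$$\text{minimize } a(x_k)^\top y\ \text{ subject to } C(x_k)y\le e^k \tag{9}$$

is solvable by (8). The origin is feasible with active set $I_k$, and it is not optimal because $\sigma_k>0$. Let $y^k$ be a solution of least norm, and put $\delta_k=\|y^k\|>0$. Since $C_{I_k}(x_k)y^k\le0$, we have

$$-a(x_k)^\top y^k\le\sigma_k\delta_k. \tag{10}$$

Put $d^k(x)=\max\{e^k,C(x)y^k\}$, and let $\Psi_k(x)$ be the solution set of (4) with right-hand side $d^k(x)$. The mapping $d^k$ is continuous, $d^k(x_k)=e^k$, and $y^k$ is feasible for every $x$. Hence any limit of points of $\Psi_k(x)$ as $x\to x_k$ is feasible for (9) and no worse than $y^k$. Such a limit solves (9) and has norm at least $\delta_k$. After decreasing $r_k$, we therefore have

$$\|y\|\ge\delta_k/2\qquad\text{for all } x\in B_k,\ y\in\Psi_k(x). \tag{11}$$

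Choose $\tau_k>0$ with $\tau_k\delta_k\le1$ and $\tau_k\|d^k(x)\|\le1$ on $B_k$, and define

$$\theta_k(x)=\tau_k\max\{0,\,r_k-\|x-x_k\|\},\qquad d(x)=\sum_k\theta_k(x)\,d^k(x).$$

The terms have disjoint supports and norms at most $r_k$, so $d$ is continuous. Moreover, $d\ge0$ and $d(\bar x)=0$. By (8), $\operatorname{dom}\Psi=\mathbb R^n$ and $0\in\Psi(\bar x)$. Let

$$F(x,y)=-\operatorname{dist}\big((x,y),\operatorname{gph}\Psi\big).$$

This function is Lipschitz continuous and vanishes on $\operatorname{gph}\Psi$, so $(\bar x,0)$ is a global optimal solution.

In the interior of $B_k$ we have $\Psi(x)=\theta_k(x)\Psi_k(x)$. Put $\rho_k=\tau_kr_k\delta_k$, so that $0<\rho_k\le r_k$. By (11), each $(x,y)\in\operatorname{gph}\Psi$ satisfies $\|x-x_k\|\ge r_k/2$ or $\|y\|\ge\rho_k/4$. Together with (10), this gives

$$F(x_k,0)\le-\rho_k/4,\qquad G(x_k,0)\le\sigma_k\rho_k .$$

The points $(x_k,0)\in\Omega$ tend to $(\bar x,0)$ and their gaps tend to $0$. For every $\mu$, they violate (5) as soon as $\mu\sigma_k<1/4$. □

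## 4 Affine costs on a fixed polyhedron

Theorem 3.4 leaves room for positive results when the right-hand side and the leader's objective are restricted. In [12] it is asked whether partial calmness always holds if $a$ is affine, $K(x)$ is fixed and $X$ is a polyhedron. Condition (6) can fail in this class. For the locally Lipschitz objectives considered in [12], the answer is negative.

**Example 2.** Let $X=\mathbb R$, and let the follower minimize $xy$ subject to $0\le y\le1$. Then

$$\operatorname{gph}\Psi=\big((-\infty,0)\times\{1\}\big)\cup\big(\{0\}\times[0,1]\big)\cup\big((0,\infty)\times\{0\}\big).$$

Consider either of the objectives

$$F_1(x,y)=\max\{-x,-y\},\qquad F_2(x,y)=-xy\,(x^2+y^2)^{-1/4},\quad F_2(0,0)=0 .$$

The first is convex and piecewise linear. The second is continuously differentiable, being smooth away from the origin and positively homogeneous of degree $3/2$. Both are nonnegative on $\operatorname{gph}\Psi$, so $(0,0)$ is a global optimal solution. For $0<t\le1$ we have $G(t,t)=t^2$, while $F_1(t,t)=-t$ and $F_2(t,t)=-2^{-1/4}t^{3/2}$. Hence (5) fails for every $\mu$.

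With slightly more smoothness, the answer is positive. The proof shifts weight between two coordinates of a simplex, a device known from Motzkin and Straus [13]. It was suggested by the copositive completion theorem of Hogben, Johnson and Reams [6], which is the analogous fact for quadratic forms on an orthant.

**Theorem 4.1.** *Let $a$ be affine, let $C$ and $d$ be constant, and let $X$ be a polyhedron. If $(\bar x,\bar y)$ is a local optimal solution of (3) and $F$ has a Lipschitz continuous gradient around it, then (3) is partially calm at $(\bar x,\bar y)$.*

*Proof.* Write the follower's feasible set as $K=\operatorname{co}V+\operatorname{cone}R$, as in (1). For $v\in V$, the set $X_v=\{x\in X \mid v\in\Psi(x)\}$ is a polyhedron, since it is defined within $X$ by

$$a(x)^\top(v'-v)\ge0\quad(v'\in V),\qquad a(x)^\top r\ge0\quad(r\in R).$$

These finitely many closed sets cover the points of $X$ at which $\varphi$ is finite. As $G\ge0$, it suffices to fix $v$ with $\bar x\in X_v$ and to find $\mu$ for which (5) holds near $(\bar x,\bar y)$ in $X_v\times K$. On this set, $G(x,y)=a(x)^\top(y-v)$.

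Take vectors $\xi_i$ for $X_v$ at $\bar x$ and $\zeta_j$ for $K$ at $\bar y$, as in (2). For each $\delta\in(0,1]$, the mapping

$$w=(\lambda,\nu)\mapsto\Big(\bar x+\sum_i\lambda_i\xi_i,\ \bar y+\sum_j\nu_j\zeta_j\Big)$$

sends the simplex $S=\{w\ge0 \mid \sum_i\lambda_i+\sum_j\nu_j\le\delta\}$ onto a neighborhood of $(\bar x,\bar y)$ in $X_v\times K$. In these coordinates $F$ becomes a function $H$, and $G$ becomes

$$g(w)=\sum_i\alpha_i\lambda_i+\sum_j\beta_j\nu_j+\sum_{i,j}\gamma_{ij}\lambda_i\nu_j .$$

There is no constant term, because $G(\bar x,\bar y)=0$. Let $\eta>0$ be a lower bound for those coefficients that are positive. Choose $\delta$ small and $L$ large enough that, on $S$:

- $H(w)\ge H(0)$ whenever $g(w)=0$;
- $\partial g/\partial\lambda_i\ge\eta/2$ if $\alpha_i>0$, and $\partial g/\partial\nu_j\ge\eta/2$ if $\beta_j>0$;
- $\|\nabla H\|\le L$, and $\nabla H$ is Lipschitz continuous with constant $L$.

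Let $\mu>2L/\eta$, and let $w$ minimize $\Phi=H+\mu g$ over $S$. We claim that no term of $g(w)$ is positive.

If $\alpha_i\lambda_i>0$, then $\partial\Phi/\partial\lambda_i\ge-L+\mu\eta/2>0$, so decreasing $\lambda_i$ lowers $\Phi$, a contradiction. The same argument excludes $\beta_j\nu_j>0$. If $\gamma_{ij}\lambda_i\nu_j>0$, let $h$ have the entry $1$ at $\lambda_i$, the entry $-1$ at $\nu_j$, and zeros elsewhere. For small $t>0$, both points $w\pm th$ lie in $S$, and

$$\Phi(w+th)+\Phi(w-th)-2\Phi(w)\le2Lt^2-2\mu\gamma_{ij}t^2<0,$$

again a contradiction.

Since $g\ge0$ on $S$, the claim gives $g(w)=0$. Hence $\min_S\Phi=H(w)\ge H(0)$, which is (5). □

Local exactness of a gap penalty on a fixed polyhedron has also been studied by Marcotte and Zhu [10] and Kalmoun [8]. The results of [8] assume a strongly monotone lower level and so do not cover this situation.

Theorem 4.1 fails, with smooth $F$, if $a$ is not affine [12, Example 4.5] or if $X$ is not a polyhedron [12, Example 4.9]. The right-hand side cannot be allowed to vary either, even affinely.

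**Example 3.** Let $X=\mathbb R$ and $F(x,y)=-y_2$, and let the follower

$$\text{minimize } xy_1\ \text{ subject to } 0\le y_1\le1,\ \ y_2\le y_1,\ \ y_2\le x .$$

If $x>0$, every optimal response has $y_2\le y_1=0$. If $x\le0$, then $y_2\le x\le0$. So the origin is a global optimal solution. At $x=y_1=y_2=t\in(0,1]$ we have $F=-t$ and $G=t^2$, and partial calmness fails.

## 5 Application to the DAP

In the DAP of [3, Section 5], the leader chooses a travel demand $x\in X$ and the network users respond with a link flow $y$. Let $\Lambda$ be the incidence matrix between origin–destination pairs and routes, $\Delta$ the incidence matrix between links and routes, and $c\ge0$ the vector of route capacities. The feasible link flows are

$$K(x)=\{\Delta q \mid 0\le q\le c,\ \Lambda q=x\}.$$

The optimality conditions in [3] assume partial calmness, which is inferred there from the invalid theorem when the users' objective is linear. For constant link costs this conclusion is nevertheless correct.

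**Corollary 5.1.** *Let the follower minimize $a^\top y$ over $K(x)$, where the vector $a$ of link costs depends neither on the flow nor on the demand. Then the DAP is partially calm at every local optimal solution around which $F$ is Lipschitz continuous.*

*Proof.* The graph of $K$ is the image of the box $\{q \mid 0\le q\le c\}$ under the linear mapping $q\mapsto(\Lambda q,\Delta q)$. By (1) it is a polyhedron, say $\{(x,y) \mid Bx+Cy\le e\}$. The follower's problem thus has the form (4) with constant $a$ and $C$ and with $d(x)=e-Bx$. Theorem 3.1 applies. □

The capacities make $\operatorname{dom}\Psi$ bounded, so this application relies on the absence of a domain assumption in Theorem 3.1.
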